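# On the Influence of an Ill-conditioned Regression Matrix on the Number of Local Minima of the EB and SURE Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local minima of the empirical Bayes (EB) and Stein's unbiased risk estimator (SURE) cost functions for the scale hyper-parameter of a kernel, at any finite sample size. First, we let the parameter be drawn from the Gaussian prior defined by the kernel. For every regression matrix, the expected number of local minima of EB is at most $1+C/\sqrt d$, where $C$ is an absolute constant and $d\ge1$ is the effective number of parameters. This rate is sharp. For SURE, the largest expected number is of order $1+\log\kappa$, where $\kappa$ is the condition number. Then we fix the parameter, with signal level $R$. For $\kappa\ge R\ge 2$, the largest expected numbers are of order $\log^2R$ for EB and $\log^2R+\log\kappa$ for SURE. Thus, on average, ill-conditioning alone can give SURE arbitrarily many local minima, and it cannot do so for EB.

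## I. INTRODUCTION

The kernel-based regularization method is a standard tool in system identification [1]. It has two steps: a kernel is designed from prior knowledge [2], and its hyper-parameter is estimated by minimizing a cost function. Two common cost functions are those of empirical Bayes (EB) and of Stein's unbiased risk estimator for output prediction ($\mathrm{SURE}_y$).

$\mathrm{SURE}_y$ is asymptotically optimal, while EB in general is not [3]. However, Ju, Chen, Mu and Ljung [4] found that $\mathrm{SURE}_y$ is more sensitive to an ill-conditioned regression matrix. Their bound on the convergence of its cost function carries an extra power of the condition number. For ridge regression with $n$ parameters, they also showed that the limiting variance of its minimizer approaches $n^2$ times that of EB as the smallest eigenvalue vanishes. This asymptotic theory is developed further in [5], [6].

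These results describe the global minimizer. Both cost functions are nonconvex and are usually minimized by local search, which raises two questions:

1. How many local minima should be expected, and does ill-conditioning increase their number?
2. Does the answer depend on the kernel being a correct prior for the true parameter?

We answer both for the scale hyper-parameter, with upper and lower bounds that match up to absolute constants. The bounds for EB contain neither the condition number nor the model order. The bounds for $\mathrm{SURE}_y$ contain the logarithm of the condition number, and this term cannot be removed.

The closest earlier counts are algebraic. Gross, Drton and Petrović [7] and Grządziel [8] count or bound the complex solutions of likelihood equations with two variance components, and [7] gives bimodal examples. In our setting, counting degrees gives bounds that are linear in $n$. Stephenson et al. [9] show that leave-one-out cross-validation for ridge regression can have several local minima, and prove quasiconvexity under conditions that include a nearly flat spectrum. Lucka et al. [10] observe numerically that SURE-type rules sometimes regularize far too little in ill-posed problems. A classical probabilistic count of likelihood modes is that of Reeds [11] for the Cauchy location model. We know of no earlier bound on the expected number of local minima of EB that is uniform over regression matrices and model orders. Our use of Jensen's formula together with anti-concentration is borrowed from the theory of random polynomials [12], [13].

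Sections II and III introduce the model and the cost functions. Section IV treats a random parameter and Section V a fixed one. Section VI computes exact probabilities in the ill-conditioned limit of [4], and Section VII concludes. The proofs are in Appendix A and the auxiliary lemmas in Appendix B.

## II. REGULARIZED LEAST SQUARES ESTIMATION

Consider the linear regression model
$$Y=\Phi\theta+V,\qquad V\sim\mathcal N(0,\sigma^2I_N),$$
where $\sigma^2>0$ is known and $\Phi\in\mathbb R^{N\times n}$ is deterministic with rank $n<N$. A random $\Phi$ independent of $(\theta,V)$ is covered by conditioning. For a kernel matrix $P\succeq0$, the least squares and regularized least squares estimators are
$$\hat\theta^{\rm LS}=(\Phi^T\Phi)^{-1}\Phi^TY,\qquad \hat\theta^{\rm R}=P\Phi^TQ^{-1}Y,\qquad Q=\Phi P\Phi^T+\sigma^2I_N .$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Two quantities are *of the same order* if their ratio lies between two such constants.

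## III. KERNEL AND HYPER-PARAMETER ESTIMATION

### A. Kernel

We take $P=\eta K$, with $K\succ0$ fixed and $\eta\in[0,\infty)$. This includes ridge regression and the usual impulse response kernels with fixed shape parameters. Write
$$K^{1/2}\Phi^T\Phi K^{1/2}=U\,{\rm diag}(\lambda_1,\dots,\lambda_n)\,U^T,\qquad\lambda_1\ge\dots\ge\lambda_n>0,$$
with $U$ orthogonal, and define
$$\kappa=\lambda_1/\lambda_n,\qquad s_i=\sigma^2/\lambda_i,\qquad x=U^TK^{-1/2}\hat\theta^{\rm LS},\qquad g=U^TK^{-1/2}\theta .$$
For ridge regression, $K=I_n$ and $\kappa={\rm cond}(\Phi^T\Phi)$. In all cases
$$x_i=g_i+\sqrt{s_i}\,\varepsilon_i,\tag{1}$$
with independent standard normal $\varepsilon_i$. Any positive numbers $s_1\le\dots\le s_n$ arise from some $\Phi$.

### B. Hyper-parameter Estimation

The two cost functions are
$$\mathcal F_{\rm EB}=Y^TQ^{-1}Y+\log\det Q,\qquad \mathcal F_{\rm Sy}=\|Y-\Phi\hat\theta^{\rm R}\|^2+2\sigma^2{\rm Tr}(\Phi P\Phi^TQ^{-1}).$$
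By the singular value decomposition of $\Phi K^{1/2}$, up to terms free of $\eta$,
$$\mathcal F_{\rm EB}=\sum_i\Big[\frac{x_i^2}{\eta+s_i}+\log(\eta+s_i)\Big],\qquad \mathcal F_{\rm Sy}=\sigma^2\sum_is_i\Big[\frac{x_i^2}{(\eta+s_i)^2}-\frac2{\eta+s_i}\Big].$$
Hence $\mathcal F_{\rm EB}'=f_1$ and $\mathcal F_{\rm Sy}'=2\sigma^2f_2$, where
$$f_p(\eta)=\sum_{i=1}^ns_i^{p-1}\,\frac{\eta+s_i-x_i^2}{(\eta+s_i)^{p+1}},\qquad p=1,2.\tag{2}$$

Let $M_{\rm EB}$ and $M_{\rm Sy}$ be the numbers of local minima on $[0,\infty)$, including a possible one at $\eta=0$. Since $f_p$ is rational and positive for large $\eta$, both are finite and at least one.

We work under one of two alternative assumptions.

**Assumption 1.** *The parameter is random: $\theta\sim\mathcal N(0,\eta_0K)$ for some $\eta_0\ge0$, independently of $V$.*

**Assumption 2.** *The parameter is a fixed vector $\theta_0$.*

## IV. EFFECTS OF $\kappa$ ON THE NUMBER OF LOCAL MINIMA FOR A RANDOM PARAMETER

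Under Assumption 1, define the effective number of parameters
$$d=\sum_{i=1}^n\Big(\frac{\eta_0+s_1}{\eta_0+s_i}\Big)^2\in[1,n].$$
It is twice the Fisher information for $\log(\eta+s_1)$. Each direction in which the signal variance is at least the noise variance, that is, $s_i\le\eta_0$, contributes at least $1/4$ to $d$.

**Theorem 1.** *Under Assumption 1, for all $n$, $N$, $\Phi$, $K$, $\sigma^2$ and $\eta_0$,*
$$\mathbb E\,M_{\rm EB}\le1+\frac C{\sqrt d}.$$
*Conversely, for every $\eta_0>0$ and $n\ge20$, there is a $\Phi$ with $d\ge n/4$ and $\mathbb P(M_{\rm EB}\ge2)\ge c/\sqrt d$.*

In particular, with probability at least $1-C/\sqrt d$, any search that ends at a local minimum returns the EB estimate, however ill-conditioned $\Phi$ is.

To state the result for $\mathrm{SURE}_y$, let $B\ge1$ and $\mu\ge0$, and define
$$k_B(\mu)=\#\Big\{i:\ s_i\ge\mu,\ \ \sum_{k=1}^n\min\Big(\frac{\lambda_k}{\lambda_i},\frac{\lambda_i}{\lambda_k}\Big)\le B\Big\}.$$
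This counts the weakly excited directions whose eigenvalue has few others of comparable size.

**Theorem 2.** *Under Assumption 1, for all $n$, $N$, $\Phi$, $K$, $\sigma^2$ and $\eta_0$,*
$$c_B\,k_B(\eta_0)\le\mathbb E\,M_{\rm Sy}\le C(1+\log\kappa),$$
*where $c_B>0$ depends only on $B$. For ridge regression, the supremum of $\mathbb E M_{\rm Sy}$ over all $n$ and $\Phi$ with $\kappa\le\bar\kappa$ is of the same order as $1+\log\bar\kappa$.*

**Remark 1.** The reason for the difference is visible in (2). As $\eta$ grows, each term of $\eta f_1(\eta)$ tends to one, while each term of $\eta f_2(\eta)$ tends to zero. On a logarithmic axis, every direction already fitted therefore adds a permanent unit slope to $\mathcal F_{\rm EB}$, which the noise in weaker directions must overcome to create another minimum. No such slope accumulates in $\mathcal F_{\rm Sy}$.

Spectra with large $k_B$ are typical of the diagonal correlated (DC) and tuned-correlated (TC) kernels of [2], because these kernels are themselves ill-conditioned.

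**Corollary 1.** *Let $K_{ik}=\alpha^{(i+k)/2}\rho^{|i-k|}$ with $0<\alpha<1$ and $|\rho|<1$, so that $\rho=\sqrt\alpha$ gives the TC kernel. Let Assumption 1 hold with $\eta_0>0$, and let the eigenvalues of $\Phi^T\Phi/N$ lie in a fixed compact subset of $(0,\infty)$. Then, with $c',C'>0$ independent of $n$ and $N$,*
$$\mathbb E M_{\rm EB}\le1+\frac{C'}{\sqrt{\min(n,\log N)}},\qquad \mathbb E M_{\rm Sy}\ge c'(n-C'\log N).$$

Thus, if $n/\log N\to\infty$, EB has a single local minimum with probability tending to one, while the expected number for $\mathrm{SURE}_y$ is proportional to the model order.

## V. EFFECTS OF $\kappa$ ON THE NUMBER OF LOCAL MINIMA FOR A FIXED PARAMETER

We now assume no relation between the kernel and the true parameter. Define the signal level
$$R=\frac{\lambda_1\,\theta_0^TK^{-1}\theta_0}{\sigma^2}=\frac{\|g\|^2}{s_1}.$$
It does not change when $\kappa$ is increased by reducing the smaller eigenvalues.

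**Theorem 3.** *Under Assumption 2, for all $n$, $N$, $\Phi$, $K$, $\sigma^2$ and $\theta_0$,*
$$\mathbb E M_{\rm EB}\le C\log^2(2+R),$$
$$c_B\,k_B\big(\max_ig_i^2\big)\le\mathbb E M_{\rm Sy}\le C\big[\log^2(2+R)+\log\kappa\big].$$
*Both upper bounds are sharp. For ridge regression and $\bar\kappa\ge\bar R\ge2$, the suprema of $\mathbb EM_{\rm EB}$ and $\mathbb EM_{\rm Sy}$ over all $n,\Phi,\theta_0$ with $\kappa\le\bar\kappa$ and $R\le\bar R$ are of the same order as $\log^2\bar R$ and $\log^2\bar R+\log\bar\kappa$, respectively.*

A strong signal that is badly matched to the kernel can therefore create many local minima for both methods. At a bounded signal level, only $\mathrm{SURE}_y$ can have an unbounded expected number. Table I summarizes the comparison.

**TABLE I. Order of the largest expected number of local minima**

| True parameter | EB | $\mathrm{SURE}_y$ |
|---|---|---|
| Drawn from the prior | $1$ | $1+\log\kappa$ |
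| Fixed, with $\kappa\ge R\ge2$ | $\log^2R$ | $\log^2R+\log\kappa$ |

## VI. AN EXACTLY SOLVABLE LIMIT

We have not optimized the constants above. Exact values are available when one eigenvalue tends to zero and the others are fixed, as in [4, Corollary 1]. Let $M^-_{\rm EB}$ and $M^-_{\rm Sy}$ be the numbers of local minima when the $n$th term is deleted from the cost functions.

**Theorem 4.** *Let $n\ge2$ and let Assumption 1 or 2 hold. In (1), keep $g$, $\varepsilon$ and $s_1,\dots,s_{n-1}$ fixed. Almost surely, for all sufficiently small $\lambda_n$,*
$$M_{\rm EB}=M_{\rm EB}^-+\mathbf 1\{|\varepsilon_n|>\sqrt n+\sqrt{n-1}\},\qquad M_{\rm Sy}=M_{\rm Sy}^-+\mathbf 1\{|\varepsilon_n|>1\}.$$

A vanishing eigenvalue thus adds a local minimum to $\mathrm{SURE}_y$ with probability about $0.317$, for every $n$. For EB with $n=50$, the order used in the simulations of [4], the probability is below $10^{-44}$. The sum of the EB probabilities over all $n\ge2$ is below $0.018$.

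## VII. CONCLUSIONS

We compared EB and $\mathrm{SURE}_y$ by the expected number of local minima of their cost functions.

1. If the kernel is a correct prior, the expected number of additional local minima of EB is at most $C/\sqrt d$ for every regression matrix. For $\mathrm{SURE}_y$, it can be of order $\log\kappa$.
2. For a fixed parameter, both bounds acquire a term of sharp order $\log^2R$. The bound for EB remains independent of $\kappa$.

These results concern one scale hyper-parameter and Gaussian noise of known variance. Joint estimation of the shape parameters or of $\sigma^2$ is left open.

## APPENDIX A

### A. Notation and Two Lemmas

For a random variable $X$, write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Put $z=\eta+s_1$ and $u_i=1/(\eta+s_i)$. Cover $[0,\infty)$ by the cells
$$I_l=\{\eta:\ r_l\le z\le r_{l+1}\},\qquad r_l=(9/8)^ls_1,\qquad l=0,1,\dots$$
Let $D_l$ and $D_l^+$ be the sets of complex numbers within distance $r_l/4$ and $r_l/2$ of $I_l$, respectively. If $\eta\in D_l^+$ and $\eta_*\in I_l$, then $|\eta-\eta_*|\le5r_l/8$, so
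$$\frac38\le\frac{|\eta+s_i|}{\eta_*+s_i}\le\frac{13}8\qquad\text{for all }i.\tag{3}$$

Let $Z_l$ be the number of zeros of $f_p$ in $I_l$. Let $Z_l^*\le Z_l$ count those that are local maxima of the cost function in $(0,\infty)$. Any two local minima are separated by such a maximum, so the number $M$ of local minima satisfies
$$M\le1+\sum_lZ_l^*.\tag{4}$$

Set $\mu_i=\eta_0$ under Assumption 1 and $\mu_i=g_i^2$ under Assumption 2. Define
$$\mu=\max_i\mu_i,\qquad a=\mu+s_1,\qquad \tau=\eta-\mu=z-a,\qquad d=\sum_i\frac{a^2}{(\mu+s_i)^2}\ge1 .$$
Under Assumption 1, this $d$ is that of Section IV. Under either assumption, the $x_i$ are independent and $v_i={\rm Var}(x_i^2)$ satisfies $2s_i^2\le v_i\le2(\mu+s_i)^2$. With $\bar f_p=\mathbb Ef_p$ and $\tilde f_p=f_p-\bar f_p$,
$$\bar f_p=\sum_is_i^{p-1}(\eta-\mu_i)u_i^{p+1},\qquad\|\tilde f_p\|_2^2=\sum_is_i^{2p-2}v_i|u_i|^{2p+2}.\tag{5}$$

**Lemma 1.** *Let $p\in\{1,2\}$. Under Assumption 1, $\|Z_l\|_2\le C$. Under Assumption 2, $\|Z_l\|_2\le C\log(2+R)$, and $\|Z_l\|_2\le C$ if $r_l\ge2a$.*

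*Proof.* We apply Lemma 4(b) of Appendix B. We have $\|f_p\|_2^2=|\bar f_p|^2+\|\tilde f_p\|_2^2$, and by (3) the last term varies by a bounded factor on $D_l^+$. It remains to bound $|\bar f_p|$ on $D_l^+$.

Under Assumption 1, let $\eta_*$ be the endpoint of $I_l$ farther from $\eta_0$. Then $|\eta_*-\eta_0|\ge r_l/16$, so $|\eta-\eta_0|\le11|\eta_*-\eta_0|$ on $D_l^+$. By (3) and (5), $|\bar f_p(\eta)|\le C|\bar f_p(\eta_*)|$.

Under Assumption 2, let $\eta_*$ be the right endpoint. Then $\eta_*\ge r_l/8$, so $|\eta|\le6\eta_*$ on $D_l^+$. Write $\bar f_p(\eta_*)=G_1-G_2$, where
$$G_1=\eta_*\sum_is_i^{p-1}u_i(\eta_*)^{p+1},\qquad G_2=\sum_is_i^{p-1}g_i^2u_i(\eta_*)^{p+1}.$$
On $D_l^+$,
$$|\bar f_p(\eta)|\le C(G_1+G_2)\le C\big(|\bar f_p(\eta_*)|+2G_2\big).$$
Since $\sum_ig_i^2/s_i\le R$,
$$G_2\le R\max_is_i^pu_i(\eta_*)^{p+1}\le R\,\|\tilde f_p(\eta_*)\|_2 .$$
So Lemma 4(b) applies with $\Lambda=C(2+R)$. If $r_l\ge2a$, then $\eta_*\ge2\mu$ and $G_2\le G_1/2\le\bar f_p(\eta_*)$, so it applies with $\Lambda=C$. ∎

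The next lemma makes Remark 1 quantitative. It is specific to EB.

**Lemma 2.** *For $p=1$, under either assumption, $\sum_{l:\,r_l\ge2a}\mathbb EZ_l\le C/d$.*

*Proof.* On these cells $\tau\ge a$ and $r_l/2\le\tau\le9r_l/8$. Put
$$h_i=\tau u_i\in(0,1),\qquad H=\sum_ih_i^2 .$$
Then $1-h_i=(\mu+s_i)u_i$ and $\tau h_i'=h_i(1-h_i)$. From (5),
$$\tau\bar f_1\ge H,\qquad\tau^2\|\tilde f_1\|_2^2\le2\sum_ih_i^2(1-h_i)^2\le2\sum_ih_i^2(1-h_i)=\tau H'.\tag{6}$$

Fix any $\eta\in I_l$. The quantities $\tau$, $H$ and $\|\tilde f_1\|_2$ vary by bounded factors on $I_l$. Hence a zero in $I_l$ forces $\sup_{I_l}|\tilde f_1|\ge cH(\eta)/r_l$. By Markov's inequality, Lemma 4(a) with $q=4$, and (6),
$$\mathbb P(Z_l\ge1)\le C\Big(\frac{r_lH'(\eta)}{H(\eta)^2}\Big)^2 .$$
Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb EZ_l\le Cr_lH'(\eta)/H(\eta)^2$. Averaging over $\eta\in I_l$ and summing over $l$,
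$$\sum_{l:\,r_l\ge2a}\mathbb EZ_l\le C\int_{\mu+a}^\infty\frac{H'}{H^2}\,{\rm d}\eta\le\frac C{H(\mu+a)} .$$
Finally, $H(\mu+a)=\sum_ia^2/(a+\mu+s_i)^2\ge d/4$, because $a\le\mu+s_i$. ∎

### B. Proof of Theorem 1

Write $a_i=\eta_0+s_i$ and $x_i=\sqrt{a_i}\,\xi_i$, with independent standard normal $\xi_i$. Note that $a_1=a$. We split the sum (4) into three parts.

**Cells with $r_l\ge2a$.** By Lemma 2, their expected contribution is at most $C/d$.

**Cells with $a/4<r_l<2a$.** The number of these cells is bounded. On them, $1/4\le(\eta+s_i)/a_i\le9/4$, so
$$\sum_iu_i^2\ge cd/a^2,\qquad\|\tilde f_1\|_2\le C\sqrt d/a .$$
At a local maximum, $f_1=0$ and $f_1'\le0$. If $\tau>a/4$ there, then $|\tilde f_1|=\tau\sum_iu_i^2\ge cd/a$. If $\tau\le a/4$, then $\tau u_i\le1/5$, and
$$|\tilde f_1'|\ge\bar f_1'=\sum_iu_i^2(1-2\tau u_i)\ge cd/a^2 .$$
Lemma 4(a) with $q=4$ gives $\mathbb P(Z_l^*\ge1)\le C/d^2$. By Lemma 1 and Cauchy–Schwarz, $\mathbb EZ_l^*\le C/d$.

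**Cells with $r_l\le a/4$.** Write $r=r_l$ and fix $\eta_*\in I_l$. On $I_l$ we have $a/2\le\eta_0-\eta\le a$. Let $J_1=\{i\ge2:s_i\le a\}$ and $J_2=\{i:s_i>a\}$, and define
$$A_k=\sum_{i\in J_k}(u_i-a_iu_i^2\xi_i^2),\qquad\psi=z+z^2(A_1+A_2).$$
Then $z^2f_1=\psi-a\xi_1^2$, and $\psi$ is independent of $\xi_1$. Put
$$L=r\sum_{i\in J_1}u_i(\eta_*)+ra\sum_{i\in J_2}u_i(\eta_*)^2 .$$
Since $u_i(\eta_*)\ge1/a_i$ and $a_i\ge a$, we have $L\ge r(d-1)/a$. Therefore
$$1+L\ge\max(1,rd/a).\tag{7}$$

Let $\mathcal E$ be the event that $\psi\ge0$ somewhere on $I_l$. It is necessary for $Z_l\ge1$.

*Step 1: the probability of $\mathcal E$.* On $I_l$, the quantity $a_iu_i=1+(\eta_0-\eta)u_i$ is at least $5/4$ for $i\in J_1$ and at most $2$ for $i\in J_2$. Hence, on $I_l$,
$$A_1+A_2\le A:=\sum_{i\in J_1}u_i\Big(1-\frac54\xi_i^2\Big)+A_2,$$
$$r\,\mathbb EA=-\frac r4\sum_{i\in J_1}u_i-r(\eta_0-\eta)\sum_{i\in J_2}u_i^2\le-cL .$$
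Using (3), $ru_i(\eta_*)\le1$ and $r\le a$, we also have, throughout $D_l^+$,
$$r\|A-\mathbb EA\|_2\le C\sqrt L,\qquad r\|A_2\|_2\le C(1+L).\tag{8}$$
At a point of $I_l$ where $\psi\ge0$, we have $rA\ge-r/z\ge-1$. So $\mathcal E$ implies $r\sup_{I_l}|A-\mathbb EA|\ge cL-1$. Lemma 4(a) with $q=6$ gives
$$\mathbb P(\mathcal E)\le C(1+L)^{-3},\tag{9}$$
the bound being trivial for bounded $L$.

*Step 2: the size of $\psi$ on $\mathcal E$.* At a point of $I_l$ where $\psi\ge0$,
$$\sum_{i\in J_1}a_iu_i^2\xi_i^2\le\frac1z+\sum_{i\in J_1}u_i+|A_2| .$$
The terms on the left are nonnegative. By (3), the sum of their moduli anywhere on $D_l$ is at most a constant times its value at this point. Thus on $\mathcal E$,
$$\Psi:=\sup_{D_l}|\psi|\le Cr\Big(1+L+r\sup_{D_l}|A_2|\Big).$$
By (8) and Lemma 4(a),
$$\mathbb E(\mathbf 1_{\mathcal E}\Psi)\le Cr(1+L).\tag{10}$$

*Step 3: integration over $\xi_1$.* Condition on $\xi_2,\dots,\xi_n$. There are no zeros unless $\mathcal E$ holds and $a\xi_1^2\le\Psi$. In that case, (11) of Appendix B applied to $\psi-a\xi_1^2$ gives
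$$Z_l\le\log_2\frac{2\Psi}{|\psi(\eta_*)-a\xi_1^2|}.$$
Substitute $\xi_1=t\sqrt{\Psi/a}$ and bound the normal density by one. This yields
$$\mathbb E(Z_l\mid\xi_2,\dots,\xi_n)\le\mathbf 1_{\mathcal E}\sqrt{\frac\Psi a}\ \sup_{|b|\le1}\int_{-1}^1\log_2\frac2{|b-t^2|}\,{\rm d}t\le C\,\mathbf 1_{\mathcal E}\sqrt{\frac\Psi a}.$$
By Cauchy–Schwarz, (9), (10) and (7),
$$\mathbb EZ_l\le\frac{C\sqrt{r_l/a}}{1+L}\le\frac C{\sqrt d}\min\Big\{\Big(\frac{r_ld}a\Big)^{1/2},\Big(\frac{r_ld}a\Big)^{-1/2}\Big\}.$$
The $r_l$ form a geometric sequence, so these bounds sum to at most $C/\sqrt d$. Adding the three parts proves the upper bound.

**Sharpness.** By scaling, assume $\eta_0=1$. Take $s_1=1/(4n)$ and $s_2=\dots=s_n=1$, so that $d\ge n/4$. Let $w=\sum_{i\ge2}x_i^2/(n-1)$, which has mean $2$. The events $\{x_1^2\le s_1/2\}$ and $\{7/4\le w\le3\}$ are independent. The first has probability at least $c/\sqrt n$. The second has probability at least $c$, since its probability is positive and tends to one. When both occur and $n\ge20$,
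$$f_1(0)\ge2n-2(n-1)>0,\qquad f_1(1/2)\le2-(n-1)/9<0 .$$
So there is a local minimum at $0$ and another in $(1/2,\infty)$. ∎

### C. Proof of Theorem 2

**Upper bound.** At a zero of $f_2$, we have $\sum_is_ix_i^2u_i^3=\sum_is_iu_i^2$. Hence
$$f_2'=3\sum_is_ix_i^2u_i^4-2\sum_is_iu_i^3\ge(3u_n-2u_1)\sum_is_iu_i^2 .$$
This is positive for $\eta\ge2s_n$. So only cells with $r_l\le3s_n$ contribute to (4), and there are at most $C(1+\log\kappa)$ of them. Lemma 1 gives the bound.

**Lower bound.** We prove $\mathbb EM_{\rm Sy}\ge c_Bk_B(\mu)$ under either assumption. Let $i$ be counted by $k_B(\mu)$. Then $x_i/\sqrt{s_i}$ is normal, with mean in $[-1,1]$ and variance in $[1,2]$. So the probability of the event $9B\le x_i^2/s_i\le10B$ has a positive lower bound depending only on $B$. On this event,
$$s_if_2(s_i)\le\sum_k\frac{s_is_k}{(s_i+s_k)^2}-\frac{x_i^2}{8s_i}\le B-\frac{9B}8<0,$$
and the $i$th term of $f_2(10Bs_i)$ is positive.

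The sum of the other terms of $f_2(10Bs_i)$ is independent of $x_i$. Its mean is nonnegative, because $10Bs_i\ge\mu$. By Lemma 3(c), it is nonnegative with probability at least $c$. Therefore $(s_i,10Bs_i)$ contains a local minimum with probability bounded below in terms of $B$.

If the intervals for $i$ and $k$ meet, then $\min(s_i/s_k,s_k/s_i)\ge1/(10B)$. By the definition of $k_B$, no point lies in more than $10B^2$ of the intervals. Summing over $i$ proves the lower bound.

For the last statement, take $s_i=2^{i-1}(\eta_0+1)$ and $n=1+\lfloor\log_2\bar\kappa\rfloor$. Then $\kappa\le\bar\kappa$ and $k_3(\eta_0)=n$. ∎

### D. Proof of Corollary 1

The eigenvalues of the matrix $(\rho^{|i-k|})$ lie between $(1-|\rho|)/(1+|\rho|)$ and its reciprocal. By the min-max principle, $\lambda_i/(N\alpha^i)$ is therefore bounded above and below independently of $i$, $n$ and $N$. Consequently, for a fixed $B$, every index satisfies the second condition in the definition of $k_B$.

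Moreover, at most $C'\log N$ indices have $s_i<\eta_0$, and at least $\min(n,c'\log N-C')$ indices have $s_i\le\eta_0$. Together with $d\ge1$, this gives
$$k_B(\eta_0)\ge n-C'\log N,\qquad d\ge c'\min(n,\log N),$$
after adjusting the constants. Theorems 1 and 2 complete the proof. ∎

### E. Proof of Theorem 3

**Upper bounds.** Since $a\le(1+R)s_1$, at most $C\log(2+R)$ cells have $r_l<2a$. By Lemma 1, their expected contribution to (4) is at most $C\log^2(2+R)$. For EB, the other cells contribute at most $C$, by Lemma 2. For $\mathrm{SURE}_y$, Appendix A-C shows that at most $C(1+\log\kappa)$ other cells contribute, and by Lemma 1 each contributes at most $C$. The lower bound in terms of $k_B$ was proved in Appendix A-C.

**Sharpness.** The term $\log\bar\kappa$ is attained with $\theta_0=0$, by Theorem 2 with $\eta_0=0$. It remains to attain $\log^2\bar R$ for each $p\in\{1,2\}$. Since there is always one local minimum, we may assume that $\bar R$ is large. Put
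$$T=\bar R^{1/10},\qquad\omega=\frac{\log T}{20},\qquad\gamma(s)=s\,[1+\cos(\omega\log s)] .$$

For $0<{\rm Re}\,\zeta<p+1$, the beta integral reads
$$\int_0^\infty \frac{s^{\zeta-1}}{(\eta+s)^{p+1}}\,{\rm d}s=\eta^{\zeta-p-1}\,\frac{\Gamma(\zeta)\Gamma(p+1-\zeta)}{p!}.$$
Apply it with $\zeta=p/2$, $p/2+1$ and $p/2+1+{\rm j}\omega$, where ${\rm j}^2=-1$. The first two contributions cancel, and we obtain
$$\int_0^\infty s^{p/2-1}\frac{\eta-\gamma(s)}{(\eta+s)^{p+1}}\,{\rm d}s=-\eta^{-p/2}\,{\rm Re}(\beta\eta^{{\rm j}\omega}),\qquad\beta=\frac{p/2+{\rm j}\omega}{p!}\,|\Gamma(p/2+{\rm j}\omega)|^2 .$$
Since $|\Gamma(1/2+{\rm j}\omega)|^2=\pi/\cosh\pi\omega$ and $|\Gamma(1+{\rm j}\omega)|^2=\pi\omega/\sinh\pi\omega$, we have $|\beta|\ge e^{-\pi\omega}\ge T^{-1/6}$ for large $T$.

Let $\eta\in[T^{-1/2},T^{1/2}]$. Because $|\eta-\gamma(s)|\le2(\eta+s)$, restricting the integral to $[1/T,T]$ changes it by at most $C\eta^{-p/2}T^{-1/4}$. Call $\eta$ a test point if $\beta\eta^{{\rm j}\omega}$ is real. This range contains $\log^2T/(20\pi)+O(1)$ test points. For large $T$, the restricted integral alternates in sign along them and has modulus at least $1/T$.

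Now draw $n=\lceil T^7\rceil$ values $s_i$ independently, with density proportional to $s^{-p/2}$ on $[1/T,T]$, and set $g_i=\sqrt{\gamma(s_i)}$. The integral of $s^{-p/2}$ over this interval is at most $T$. With respect to this draw and the noise together, the terms of (2) are independent and identically distributed. At a test point, their mean has the sign of the restricted integral and modulus at least $T^{-2}$. Each term is bounded in modulus by $(1+x_i^2/s_i)/s_i$, so its second moment is at most $CT^2$.

By Chebyshev's inequality, $f_p$ has the wrong sign at a given test point with probability at most $CT^6/n\le C/T$. Hence, with probability at least $1/2$, it alternates along all test points, and there are at least $c\log^2T$ local minima. By Fubini's theorem, some fixed draw gives an expectation over the noise of at least $c\log^2T$. Every draw satisfies
$$\kappa\le T^2\le\bar\kappa,\qquad R\le2nT^2\le T^{10}=\bar R .$$
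This completes the proof. ∎

### F. Proof of Theorem 4

Let $f_p^-$ be the sum of the first $n-1$ terms of (2). The equation $f_p^-(\eta)=0$ can be written as $x_1^2=\varphi(\eta)$, with $\varphi$ rational and independent of $x_1$. A rational function has finitely many critical values. So, almost surely, all nonnegative zeros of $f_p^-$ are simple and nonzero. We also discard the null event $|\varepsilon_n|\in\{0,1,\sqrt n+\sqrt{n-1}\}$.

The polynomials
$$\chi_p=f_p\prod_{i\le n}(\eta+s_i)^{p+1},\qquad\chi_p^-=f_p^-\prod_{i<n}(\eta+s_i)^{p+1}$$
have degrees $(p+1)n-p$ and $(p+1)(n-1)-p$. As $s_n\to\infty$, we have $x_n^2/s_n\to\varepsilon_n^2$, and $s_n^{-p-1}\chi_p\to\chi_p^-$ locally uniformly. By Hurwitz's theorem, all but $p+1$ roots of $\chi_p$ converge to the roots of $\chi_p^-$. Those that approach simple real roots are eventually simple and real. We locate the other $p+1$ roots by rescaling. The limits below are locally uniform for complex $t\notin\{0,-1\}$.

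For $p=1$,
$$s_nf_1(s_nt)\to\frac{n-1}t+\frac{t+1-\varepsilon_n^2}{(1+t)^2}=\frac{nt^2+(2n-1-\varepsilon_n^2)t+n-1}{t(1+t)^2}.$$
Neither root of the numerator is $0$ or $-1$. If $\varepsilon_n^2>(\sqrt n+\sqrt{n-1})^2$, the two roots are positive and distinct. Otherwise both lie outside $[0,\infty)$.

For $p=2$,
$$s_nf_2(s_nt)\to\frac{t+1-\varepsilon_n^2}{(1+t)^3},\qquad s_nf_2(\sqrt{s_n}\,t)\to\frac{\sum_{i<n}s_i}{t^2}+1-\varepsilon_n^2 .$$
These limits account for all three roots. If $\varepsilon_n^2>1$, exactly two are positive, and they are simple. Otherwise none lies in $[0,\infty)$.

If $f_p(0)\ne0$ and $f_p$ has exactly $m$ positive zeros, all simple, then the cost function has $1+\lfloor m/2\rfloor$ local minima. So two additional zeros add exactly one local minimum. ∎

## APPENDIX B

### A. Quadratic Polynomials of Gaussian Variables

**Lemma 3.** *Let $X$ be a real polynomial of degree at most two in independent normal variables. Then:*

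*(a) $\|X\|_q\le C_q\|X\|_2$ for $q\ge2$, where $C_q$ depends only on $q$* [14, Theorem 5.10];

*(b) if $\|X\|_2>0$, then $\mathbb P(|X|\le t\|X\|_2)\le C\sqrt t$ for all $t>0$* [15, Theorem 8];

*(c) $\mathbb P(X\ge\mathbb EX)\ge c$.*

*Proof of (c).* Let $X_0=X-\mathbb EX$, which we may assume is not identically zero. By Hölder's inequality and (a), $\|X_0\|_1\ge\|X_0\|_2^3/\|X_0\|_4^2\ge c\|X_0\|_2$. On the other hand, $\|X_0\|_1/2=\mathbb E\max(X_0,0)\le\|X_0\|_2\,\mathbb P(X_0>0)^{1/2}$. ∎

### B. Suprema and Zeros of Random Analytic Functions

Let $X$ be analytic near $D_l$, and let $\eta_*\in I_l$. The cell $I_l$ lies in the disc of radius $r_l/8$ about $\eta_*$, and the disc of twice that radius lies in $D_l$. By Jensen's formula, the number $Z$ of zeros of $X$ in $I_l$ satisfies
$$2^Z|X(\eta_*)|\le\sup_{D_l}|X|.\tag{11}$$

**Lemma 4.** *Let $X(\eta)$ be a polynomial of degree at most two in independent normal variables. Suppose that its coefficients are analytic near $D_l^+$ and real on $I_l$. Put $S=\sup_{\eta\in D_l^+}\|X(\eta)\|_2$.*

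*(a) For $q\ge2$,*
$$\Big\|\sup_{D_l}|X|\Big\|_q+r_l\Big\|\sup_{D_l}|X'|\Big\|_q\le C_qS .$$

*(b) If $0<S\le\Lambda\|X(\eta_*)\|_2$ for some $\eta_*\in I_l$ and $\Lambda\ge2$, then $\|Z\|_2\le C\log\Lambda$.*

*Proof.* The boundary of $D_l^+$ has length at most $Cr_l$ and lies at distance $r_l/4$ from $D_l$. By Cauchy's formula,
$$\sup_{D_l}|X|+r_l\sup_{D_l}|X'|\le\frac C{r_l}\oint_{\partial D_l^+}|X(\eta)|\,|{\rm d}\eta| .$$
Minkowski's inequality and Lemma 3(a), applied to the real and imaginary parts, give (a).

By (11), part (a) and Lemma 3(b), for $t\ge1$,
$$\mathbb P(2^Z>\Lambda t^2)\le\mathbb P\Big(\sup_{D_l}|X|>tS\Big)+\mathbb P\big(|X(\eta_*)|<\|X(\eta_*)\|_2/t\big)\le Ct^{-1/2}.$$
So $Z-\log_2\Lambda$ has an exponential upper tail with absolute constants, which gives (b). ∎

## REFERENCES

[1] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao and L. Ljung, "Kernel methods in system identification, machine learning and function estimation: A survey," *Automatica*, vol. 50, 2014.

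[2] T. Chen, H. Ohlsson and L. Ljung, "On the estimation of transfer functions, regularizations and Gaussian processes—Revisited," *Automatica*, vol. 48, 2012.

[3] B. Mu, T. Chen and L. Ljung, "On asymptotic properties of hyperparameter estimators for kernel-based regularization methods," *Automatica*, vol. 94, 2018.

[4] Y. Ju, T. Chen, B. Mu and L. Ljung, "Supplementary material for CDC submission No. 1461," arXiv:2003.13435, 2020.

[5] Y. Ju, B. Mu, L. Ljung and T. Chen, "Asymptotic theory for regularized system identification Part I: Empirical Bayes hyper-parameter estimator," arXiv:2209.12231, 2022.

[6] Y. Ju, B. Wahlberg and H. Hjalmarsson, "Excess mean squared error of empirical Bayes estimators," arXiv:2503.11863, 2025.

[7] E. Gross, M. Drton and S. Petrović, "Maximum likelihood degree of variance component models," *Electron. J. Stat.*, vol. 6, 2012.

[8] M. Grządziel, "On the maximum likelihood degree of linear mixed models with two variance components," arXiv:1608.08789, 2016.

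[9] W. T. Stephenson, Z. Frangella, M. Udell and T. Broderick, "Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression," arXiv:2107.09194, 2021.

[10] F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette and F. Wübbeling, "Risk estimators for choosing regularization parameters in ill-posed problems – Properties and limitations," arXiv:1701.04970, 2017.

[11] J. A. Reeds, "Asymptotic number of roots of Cauchy location likelihood equations," *Ann. Statist.*, vol. 13, 1985.

[12] J. E. Littlewood and A. C. Offord, "On the number of real roots of a random algebraic equation," *J. London Math. Soc.*, vol. 13, 1938.

[13] O. Nguyen and V. Vu, "Roots of random functions: A framework for local universality," *Amer. J. Math.*, vol. 144, 2022.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.
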